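# Directional regularity in any dimension: adaptive minimax rates for the change of basis under random designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directions in which an anisotropic random field on $[0,1]^d$ exceeds a given regularity form a nested family of subspaces. We estimate these subspaces from $N\ge1$ independent fields, each observed with homoscedastic noise at $m\ge2$ random points, which may or may not be shared between fields. We assume constant exponents in $(0,1)$, two-sided bounds on the mean squared increments, moments of all orders, and a positive Lipschitz design density. We prove a non-asymptotic deviation bound for an estimator that uses neither the exponents, the noise level nor the design density. Under a small-ball condition, satisfied by every Gaussian field and unnecessary once $N$ is moderately large, the resulting rates match a minimax lower bound with no logarithmic loss. In particular, one densely sampled field suffices, and so do two independently drawn points per field. In the plane, a common random design can attain the square of a lower bound that holds for every estimator on a regular grid.

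## 1 Introduction

### 1.1 Motivation

Rates of convergence in functional data analysis depend on the regularity of the process, which can be learned from its mean squared increments (Golovkine et al. (2022), Kassi et al. (2023)). On a multivariate domain, regularity also depends on the direction. Take an orthonormal basis $(u_i)$ of $\mathbb R^d$ and independent fractional Brownian motions $B_i$ with Hurst indices $H_1<\dots<H_d$, and let
$$X(t)=B_1(\langle t,u_1\rangle)+\dots+B_d(\langle t,u_d\rangle).$$
Almost every direction shows the worst exponent $H_1$. The exponent $H_2$ appears only in the hyperplane $u_1^\perp$, the exponent $H_3$ only in a hyperplane of that hyperplane, and so on. To exploit the larger exponents by a change of basis, one must locate these subspaces.

For $d=2$ the unknown is a single angle $\alpha$. Kassi and Wang (2024a) estimate it from a ratio of mean squared increments of reconstructed surfaces; see also their longer paper (2024b). Theorem 1 and Corollary 1 of the former give a concentration inequality and the rate
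$$\max\left\{N^{-1/2},\ m^{-H},\ \frac{|\log\Delta|}{\sqrt N\,\Delta^{H}}\right\},\tag{1}$$
where $H$ is a regularity exponent and $\Delta$ a spacing parameter. This bound is planar, needs both $N$ and $m$ to diverge, and is never below $N^{-1/2}$.

For random designs we remove these three restrictions and find the optimal rate. Let $Q=\sum_i1/H_i$, let $\sigma$ be the noise level, and let $G$ be the number of independently drawn designs. Under the assumptions of Section 2, the subspace of directions with regularity above $H_k$ can be estimated at the rate
$$\varepsilon^{1/H_k-1/H_{k+1}},\qquad \varepsilon\asymp\max\left\{\Big(\frac{\sigma^4}{Nm^2}\Big)^{\frac1{Q+4}},\ \Big(\frac1{Gm^2}\Big)^{\frac1Q}\right\},\tag{2}$$
and no estimator does uniformly better.

Two points matter when comparing (1) and (2). First, our upper bound requires random design points. Proposition 1 shows that it can fail on a regular grid. Second, (1) does not display the approximation error of the estimating equation behind it, and it can be smaller than (2) when $H_2-H_1$ is small. By Theorem 2, a rate of smaller order than (2) cannot hold uniformly over our class.

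### 1.2 Earlier work

That a surface has at most one exceptional direction goes back to Davies and Hall (1999). Biermé et al. (2007) study directional regularity for operator scaling fields in any dimension, and ask how the scaling coordinates can be estimated. Clausel and Vedel (2013) show that the true anisotropy of such Gaussian fields maximises a regularity index among all candidate anisotropies. Roux et al. (2013) turn this principle into a wavelet algorithm for images. Our minimisation over ellipsoids follows the same principle. Elongated windows also appear in the structural adaptation of Hristache et al. (2001).

Our criterion is a tapered form of the ratio of U-statistics that Müller et al. (2003) and Shen et al. (2020) use to estimate a noise variance. For $N=1$ and known axes, the balance behind the first term of $\varepsilon$ appears in the latter paper, as does the advantage of random over regular designs. Our use of small-ball bounds is in the spirit of Mendelson (2015). Serdyukova (2026) uses rotated anisotropic bumps to obtain lower bounds for estimating a function of unknown orientation. We know of no earlier minimax result for the subspaces themselves under random designs.

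## 2 Methodology

### 2.1 Data setting

Let $\mathcal T=[0,1]^d$ with $d\ge2$. Let $X^{(1)},\dots,X^{(N)}$ be independent copies of a jointly measurable real field $X$, not necessarily centred. The fields are divided into $G$ groups of equal size, and $g(j)$ denotes the group of field $j$. We observe the design points and
$$Y_{j,i}=X^{(j)}(T_{g(j),i})+e_{j,i},\qquad 1\le j\le N,\quad1\le i\le m,$$
with $m\ge2$. The $T_{g,i}$ are i.i.d. with density $q$. Fields, design and errors are mutually independent. The case $G=1$ is the common design and $G=N$ the independent design. Set
$$n=Nm(m-1),\qquad \nu=Gm(m-1).$$

### 2.2 Problem formulation

For an orthonormal basis $(u_i)$ and exponents $H_1\le\dots\le H_d$, define
$$\rho(h)=\max_i|\langle h,u_i\rangle|^{H_i},\qquad a_i=\frac1{H_i},\qquad Q=\sum_ia_i,\qquad A_r=\sum_ir^{a_i}u_iu_i^\top .$$
We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $\|\cdot\|$ for the operator norm. Fix $L\ge8\sqrt d$ and let $\mathcal T_0=[3/8,5/8]^d$.

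**(H1)** We have $1/L\le H_1\le\dots\le H_d<1$. For $s,t\in\mathcal T$ and $p\ge2$,
$$\|X(t)\|_p\le Lp^L,\qquad\|X(t)-X(s)\|_p\le Lp^L\rho(t-s).$$

**(H2)** If $\rho(h)\le1/L$, then $\int_{\mathcal T_0}\mathbb E\{X(t+h)-X(t)\}^2dt\ge\rho(h)^2/L$.

**(H3)** The density $q$ is $L$-Lipschitz on $\mathcal T$, and $1/L\le q\le L$. The errors are independent and centred, with common variance $\sigma^2\in[0,1]$, and $\|e_{j,i}\|_p\le Lp^L\sigma$ for $p\ge2$.

The last condition is needed only when $N$ is small.

**(H4)** For every bounded measurable $\varphi:\mathcal T\to\mathbb R$, the variable $Z=\int\varphi X$ satisfies $\mathbb P(|Z|<y\|Z\|_2)\le Ly^{1/L}$ for all $y>0$.

Every Gaussian field satisfying (H1) also satisfies (H4), once $L$ exceeds an absolute constant. We assume neither stationarity nor an asymptotic expansion of the variogram. When the exponents are distinct, it suffices to check the regularity along $d$ directions, which need not be orthogonal.

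**Lemma 1.** *Let $\xi_1,\dots,\xi_d$ be a basis of $\mathbb R^d$ and let $0<H_1<\dots<H_d<1$. Suppose that, uniformly over $t$ in a neighbourhood of $\mathcal T$, small $\Delta$ and $p\ge2$,*
$$\|X(t)\|_p\le C\sqrt p,\qquad c|\Delta|^{H_i}\le\|X(t+\Delta\xi_i)-X(t)\|_p\le C\sqrt p\,|\Delta|^{H_i}.$$
*Then (H1) and (H2) hold for some $L$, with $u_d,\dots,u_1$ the Gram–Schmidt orthonormalisation of $\xi_d,\dots,\xi_1$.*

For $d=2$, this covers sub-Gaussian fields that satisfy Definition 1 of Kassi and Wang (2024a) uniformly in $t$ along two directions, with distinct constant exponents and leading coefficients bounded away from zero.

### 2.3 Estimating equations

Among ellipsoids of volume proportional to $v$, the increments of $X$ are smallest, up to constants, on the image of the unit ball by $A_{v^{1/Q}}$. Their mean square there is of order $v^b$, where $b=2/Q$. We estimate this ellipsoid and take its axes as the new basis.

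Let $w(t)=\min\{1,4\operatorname{dist}(t,\partial\mathcal T)\}$. Let $\kappa$ be the probability density on $\mathbb R^d$ proportional to $(1+|\xi|)^{-d-3}$. For a symmetric positive definite matrix $A$, put
$$K_A(h)=\frac1{\det A}\sum_{l\in\mathbb Z^d}\kappa\big(A^{-1}(h+l)\big).$$
Index the observations by $I=(j,i)$, with $T_I=T_{g(j),i}$ and $w_I=w(T_I)$. Write $I\sim I'$ for the $n$ ordered pairs of distinct observations of the same field. The criterion is
$$\widehat\theta(A)=\frac{\sum_{I\sim I'}K_A(T_I-T_{I'})\,(w_IY_I-w_{I'}Y_{I'})^2}{\sum_{I\sim I'}K_A(T_I-T_{I'})\,(w_I^2+w_{I'}^2)}.$$
The taper and the periodisation make the main noise contribution the same for all $A$. The polynomial tail of $\kappa$ keeps the criterion informative on ellipsoids that contain no observed lag.

We compare ellipsoids through $\delta(A,B)=\max\{\|A^{-1}B\|,\|B^{-1}A\|\}$, which satisfies $\delta(A,B)\le\delta(A,A')\delta(A',B)$. Let $\mathcal A_v$ be the set of symmetric positive definite $A$ with $\|A\|\le1$ and $\det A=v$. Fix a maximal subset $\mathcal N_v\subset\mathcal A_v$ whose distinct elements satisfy $\delta>2$. It is finite by compactness. Let $\mathcal V=\{1,\frac12,\frac14,\dots\}\cap[1/\nu,1]$.

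1. For $v\in\mathcal V$, let $\widehat A(v)$ minimise $\widehat\theta$ over $\mathcal N_v$, and let $M(v)$ be the minimum.
2. Put $v_1=2^{-\lfloor(\log_2\nu)/6\rfloor}$ and define $\widehat b$ by $v_1^{\widehat b}=M(v_1)-M(v_1^2)$. If this difference is not positive, set $\widehat b=1$.
3. Let $\widehat v$ be the largest $v\in\mathcal V$ such that
$$v^{\widehat b}\sqrt{nv}\le M(v),\tag{3}$$
or $\min\mathcal V$ if there is none. Set $\widehat A=\widehat A(\widehat v)$.

The estimated basis $(\widehat u_i)$ consists of orthonormal eigenvectors of $\widehat A$, with eigenvalues $\widehat s_1\le\dots\le\widehat s_d$. The procedure uses none of $H_i$, $\sigma$, $q$ and $L$.

### 2.4 Identification issues

If $H_k<H_{k+1}$, then by (H1) and (H2), $\operatorname{span}(u_{k+1},\dots,u_d)$ is the set of $\xi$ such that
$$\int_{\mathcal T_0}\mathbb E\{X(t+\Delta\xi)-X(t)\}^2dt=o(\Delta^{2H_k}),\qquad\Delta\downarrow0.$$
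The orthogonal projection $P_k$ onto this subspace is therefore identified. We estimate it by $\widehat P_k=\sum_{i>k}\widehat u_i\widehat u_i^\top$. The eigenvalues order the axes, so no reflection ambiguity remains.

The exponents are estimated by $\widehat H_i=\widehat b\log\widehat v/(2\log\widehat s_i)$, with $\widehat H_i=1$ if $\widehat s_i=1$. For fixed exponents, under the conditions of Corollary 1, the rule $\widehat H_{k+1}-\widehat H_k>(\log\nu)^{-1/2}$ consistently selects the indices with $H_k<H_{k+1}$.

## 3 Theoretical Properties

From now on,
$$\varepsilon=\max\big\{(\sigma^4/n)^{1/(Q+4)},\ \nu^{-1/Q}\big\}.$$

**Theorem 1.** *Assume (H1)–(H3). There are $C,c>0$, depending only on $d$ and $L$, such that for all $N,G,m$ and $x\ge1$,*
$$\mathbb P\big(\delta(\widehat A,A_\varepsilon)>x\big)\le C\exp(-x^c)+C(\log\nu)e^{-cN}.\tag{4}$$
*If (H4) also holds, the last term can be replaced by $(Cx^{-c})^N$. On the event $\delta(\widehat A,A_\varepsilon)\le x$,*
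$$|\langle\widehat u_i,u_k\rangle|\le x^2\varepsilon^{|1/H_i-1/H_k|}\qquad\text{for all }i,k.\tag{5}$$

We have not optimised the exponent $c$. Inequality (5) gives $\rho(\Delta\widehat u_i)\le x^2\Delta^{H_i}$ for $\varepsilon^{1/H_i}\le\Delta\le1$. Down to these scales, each estimated axis thus satisfies the regularity bound of the true one.

**Corollary 1.** *Assume (H1)–(H3) with fixed $d$ and $L$, and let $\nu\to\infty$. Suppose that (H4) holds or that $N/\log\log\nu\to\infty$. Then $\widehat H_i-H_i=O_{\mathbb P}(1/\log\nu)$ for all $i$, and whenever $H_k<H_{k+1}$,*
$$\|\widehat P_k-P_k\|=O_{\mathbb P}\big(\varepsilon^{1/H_k-1/H_{k+1}}\big).$$
*For $d=2$ and $H_1<H_2$, the angles $\widehat\alpha$ and $\alpha$ of $\widehat u_2$ and $u_2$ satisfy, modulo $\pi$,*
$$|\widehat\alpha-\alpha|=O_{\mathbb P}\left(\Big(\frac{\sigma^4}{Nm^2}\Big)^{\frac{H_2-H_1}{H_1+H_2+4H_1H_2}}+\Big(\frac1{Gm^2}\Big)^{\frac{H_2-H_1}{H_1+H_2}}\right).\tag{6}$$

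For fixed exponents, the rate is polynomial in $m$ when $N=1$, and polynomial in $N$ when $m=2$ and $G=N$. It is $o(N^{-1/2})$ once $m$ exceeds a suitable power of $N$. The next result shows that it is optimal for all large enough $L$, even if the exponents and the noise level are known.

**Theorem 2.** *Fix $0<H_1\le\dots\le H_d<1$ and $k$ with $H_k<H_{k+1}$. There are $L,c>0$, depending only on $d$ and the exponents, with the following property. For all $N,G,m$ and $\sigma\in[0,1]$, there are two models with these exponents, satisfying (H1)–(H4), such that every estimator $\widetilde P$ obeys*
$$\mathbb P\big(\|\widetilde P-P_k\|\ge c\,\varepsilon^{1/H_k-1/H_{k+1}}\big)\ge1/4$$
*under at least one of them. Both have a stationary Gaussian field, $\mathcal N(0,\sigma^2)$ errors and a uniform design.*

The same construction separates random designs from grids.

**Proposition 1.** *In the setting of Theorem 2 with $d=2$, replace the design by the square grid of mesh $m^{-1/2}$. Then, for all $N$ and $\sigma$, the conclusion holds with the threshold $c\,m^{-(H_2-H_1)/(H_1+H_2)}$.*

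For a common random design, with $\sigma=0$ or with $N$ large enough, the rate (6) is of the order of the square of this threshold.

## 4 Proofs

In Sections 4.1–4.4, $C$ and $c$ are positive constants that depend only on $d$ and $L$ and may change from line to line. We write $\mathfrak p(x)$ for any bound of the form (4), or of its variant under (H4). We write $Z\prec a$ if $\|Z\|_p\le Cp^Ca$ for all $p\ge2$. By Markov's inequality, this implies $\mathbb P(|Z|>xa)\le C\exp(-x^c)$ for $x\ge1$.

We use two known inequalities, valid for $p\ge2$. For independent centred $Z_i$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum_iZ_i\Big\|_p\le C\sqrt p\,\Big(\sum_i\|Z_i\|_p^2\Big)^{1/2}.\tag{7}$$
For independent $Z_i$ and kernels $h_{il}=h_{il}(Z_i,Z_l)$, $i\ne l$, with zero conditional mean given either argument,
$$\mathbb E\Big|\sum h_{il}\Big|^p\le(Cp^2)^p\Big[\Big(\sum\mathbb Eh_{il}^2\Big)^{p/2}+\sum_i\mathbb E\Big(\sum_l\mathbb E[h_{il}^2+h_{li}^2\mid Z_i]\Big)^{p/2}+\sum\mathbb E|h_{il}|^p\Big].\tag{8}$$
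This is Proposition 2.4 of Giné et al. (2000), with maxima bounded by sums, combined with decoupling (de la Peña and Giné (1999), Theorem 3.1.1).

### 4.1 Ellipsoids and kernels

For a symmetric positive definite $B$ with eigenvalues $s_i$, let
$$r(B)=\min\{1,\max_i|Bu_i|^{H_i}\}=\min\{1,\sup_{|\xi|\le1}\rho(B\xi)\},\qquad v(B)=\prod_i\min(1,s_i).$$
For $A\in\mathcal A_v$, put $z(A)=r(A)/v^{1/Q}$.

**Lemma 2.** *For $A\in\mathcal A_v$, we have $z(A)\ge1$ and $\delta(A,A_{v^{1/Q}})\le Cz(A)^C$. Some $A\in\mathcal N_v$ has $z(A)\le2$. At most $CR^C$ elements of $\mathcal N_v$ have $z(A)\le R$.*

*Proof.* Hadamard's inequality gives $v\le\prod_i|Au_i|\le r(A)^Q$. Let $s=v^{1/Q}$. Since $|AA_s^{-1}u_i|\le z(A)^L$, the matrix $AA_s^{-1}$ has norm at most $\sqrt d\,z(A)^L$. Its determinant is one, so its inverse has norm at most $(\sqrt d\,z(A)^L)^{d-1}$. Transposing gives the bound on $\delta$.

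By maximality, some $A\in\mathcal N_v$ has $\delta(A,A_s)\le2$. Then $|Au_i|\le2s^{a_i}$, so $z(A)\le2$.

If $z(A)\le R$, then $A_s^{-1}A$ and its inverse have norm at most $R'=CR^C$. Two such matrices within distance $1/R'$ would give $\delta(A,A')\le2$. A volume comparison therefore bounds their number by $(3R'^2)^{d^2}$. ∎

Extend $w$, $q$, $f=wX$ and $f_j=wX^{(j)}$ periodically. Integrals and convolutions are taken over the torus. For all $t,h\in\mathbb R^d$,
$$f(t+h)-f(t)\prec\min\{1,\rho(h)\}.\tag{9}$$
Indeed, $f(t)\prec1$, so we may assume $\rho(h)\le1$, in which case $|h|\le\sqrt d\,\rho(h)$. If both points lie in the same unit cell, use (H1) and the Lipschitz property of $w$. Otherwise $w\le4|h|$ at both points.

Define $J_B$ like $K_B$, with $\kappa(\xi)$ replaced by $(1+|\xi|)^2\kappa(\xi)$.

**Lemma 3.** *For every symmetric positive definite $B$:*

*(a) $\int K_B=1$, $\int J_B\le C$, and $K_B\le J_B\le C/v(B)$.*

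*(b) $K_B\ge\lambda^{-3}K_{\lambda B}$ for $\lambda\ge1$.*

*(c) $K_B(t-s)|f(t)-f(s)|^k\prec r(B)^kJ_B(t-s)$ for $k=1,2$.*

*(d) $w\,|K_B*q-q|\le C\|B\|$.*

*Proof.* (a) Only the last bound needs proof. For $R\ge1$, the unit cubes centred at the $l\in\mathbb Z^d$ with $|B^{-1}(h+l)|\le R$ lie in a box with half-sides $Rs_i+\sqrt d$. There are thus at most $CR^d\prod_i\max(1,s_i)$ of them. Sum over dyadic $R$, using the decay $R^{-d-1}$.

(b) This follows from $\kappa(\xi/\lambda)\le\lambda^{d+3}\kappa(\xi)$.

(c) In the term $l$ of $K_B$, apply (9) with $h=t-s+l$, and use $\min\{1,\rho(h)\}\le r(B)(1+|B^{-1}h|)$.

(d) Both $w$ and $wq$ are Lipschitz on the torus. Hence $w(t)|q(t+h)-q(t)|\le C|h|$. Integrate, using that $\kappa$ has a first moment. ∎

**Lemma 4.** *Let $1/\nu\le v\le1$. Let $J\ge0$ be even and periodic, with $\int J\le C$ and $J\le C/v$. Let $\psi_1,\dots,\psi_G$ be random functions, independent of the design, with $\psi_g(s,t)\prec J(t-s)$ uniformly. Then*
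$$\frac1\nu\sum_g\sum_{i\ne i'}\Big\{\psi_g(T_{g,i},T_{g,i'})-\iint\psi_g(s,t)q(s)q(t)\,ds\,dt\Big\}\prec(\nu v)^{-1/4},\tag{10}$$
$$\Big[\sum_{g,i}\Big(\sum_{i'\ne i}\{J(T_{g,i}-T_{g,i'})-J*q(T_{g,i})\}\Big)^2\Big]^{1/2}\prec(\nu/v)^{1/2}.\tag{11}$$

*Proof.* Condition on the $\psi_g$ and use the Hoeffding decomposition. We apply (7) and (8) conditionally, then integrate using Minkowski's inequality.

The two linear projections of $\psi_g$ are $\prec1$ pointwise. By (7), they contribute $\prec(Gm)^{-1/2}\le\nu^{-1/4}$ to (10).

The degenerate part is $\prec J(t-s)+1$, and $\int(J+1)^p\le C^pv^{1-p}$. Up to a factor $Cp^C$, the $p$-th roots of the three terms in (8) are therefore at most
$$(\nu/v)^{1/2},\qquad(Gm)^{1/p}\{(m-1)/v\}^{1/2},\qquad(\nu v)^{1/p}/v.$$
Each is at most $(\nu/v)^{1/2}$, because $\nu v\ge1$. The degenerate part thus contributes $\prec(\nu v)^{-1/2}$, which proves (10).

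For (11), attach an independent random sign $\chi_{g,i}$ to each design point. The kernels $\chi_{g,i}\{J(T_{g,i}-T_{g,i'})-J*q(T_{g,i})\}$ are degenerate in the variables $(T_{g,i},\chi_{g,i})$. By the same computation, their sum is $\prec(\nu/v)^{1/2}$. The left side of (11) is the conditional $L^2$ norm of that sum given the design, so Jensen's inequality concludes. ∎

### 4.2 A lower bound on the sample increments

For $0<r\le1/L$, let
$$V_j(h)=\int\{f_j(t+h)-f_j(t)\}^2dt,\qquad V=\frac1N\sum_jV_j,\qquad\zeta(r)=r^{-2}\inf_{\rho(h)=r}V(h).$$

**Lemma 5.** *(a) If $r\le r(B)$, then $\int K_BV\ge c\,r^2\zeta(r)$.*

*(b) $\mathbb P(\zeta(r)<c)\le Ce^{-cN}$.*

*(c) Under (H4), $\mathbb P(\zeta(r)<y)\le(Cy^c)^N$ for all $y>0$.*

*Proof.* Let $\widehat f_j(\omega)$, $\omega\in2\pi\mathbb Z^d$, be the Fourier coefficients of $f_j$, and let $\mu(\omega)=\mathbb E|\widehat f_j(\omega)|^2$. Since $\kappa$ is a radial density with finite second moment, its characteristic function satisfies $1-\widehat\kappa(\xi)\asymp\min(1,|\xi|^2)$. By Parseval's identity,
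$$V_j(h)=\sum_\omega|e^{\mathrm i\langle\omega,h\rangle}-1|^2|\widehat f_j(\omega)|^2,\qquad\int K_BV_j\asymp\sum_\omega\min(1,|B\omega|^2)|\widehat f_j(\omega)|^2.\tag{12}$$

(a) By (12), $V(B\xi)\le C\int K_BV$ for $|\xi|\le1$. Some such $\xi$ has $\rho(B\xi)=r$.

For the other two parts, put $\phi_r(\omega)=\sup_{\rho(h)\le r}|e^{\mathrm i\langle\omega,h\rangle}-1|^2$. Then $\phi_r(\omega)\le C\min(1,|A_r\omega|^2)$. From (12) and Lemma 3(c), and from (H2), we obtain respectively
$$\sum_\omega\phi_r(\omega)\mu(\omega)\le Cr^2,\qquad\mathbb EV_j(h)\ge r^2/L\quad\text{if }\rho(h)=r.\tag{13}$$
The second bound uses $|h|\le1/8$ and $w=1$ on $[1/4,3/4]^d$.

(b) Fix $h_0$ with $\rho(h_0)=r$. By (9), $\mathbb EV_j(h_0)^2\le Cr^4$. The Paley–Zygmund inequality gives $c_1>0$ such that $\mathbb P(V_j(h_0)^{1/2}\ge2c_1r)\ge2c_1$. By (13), $\mathbb E\sup_{\rho(h)\le\eta r}V_j(h)\le C\eta^2r^2$. For a small constant $\eta$, this supremum exceeds $c_1^2r^2$ with probability at most $c_1$.

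The function $V_j^{1/2}$ is even and subadditive. So with probability at least $c_1$, we have $V_j\ge c_1^2r^2$ on the whole set $\{h:\rho(h-h_0)\le\eta r\}$. By Hoeffding's inequality, this happens for at least $c_1N/2$ indices $j$, except with probability $e^{-cN}$. At most $C\eta^{-Q}$ such sets cover $\{\rho=r\}$, and a union bound proves (b).

(c) The real or the imaginary part of $\widehat f_j(\omega)$ has second moment at least $\mu(\omega)/2$. By (H4), each $\omega$ therefore belongs to the random set $\Omega_j=\{\omega:|\widehat f_j(\omega)|^2<y\mu(\omega)\}$ with probability at most $Cy^c$. By (13) and Markov's inequality,
$$\sum_{\omega\in\Omega_j}\phi_r(\omega)\mu(\omega)\le\frac{r^2}{2L}$$
except with probability $Cy^c$. When this holds, we have, simultaneously for all $h$ with $\rho(h)=r$,
$$V_j(h)\ge y\Big\{\mathbb EV_j(h)-\sum_{\omega\in\Omega_j}\phi_r(\omega)\mu(\omega)\Big\}\ge\frac{yr^2}{2L}.$$
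Thus $\zeta(r)<y/(4L)$ requires a failure for at least $N/2$ of the independent fields. For $Cy^c\le1$ this has probability at most $2^N(Cy^c)^{N/2}$. Adjusting the constants proves (c). ∎

### 4.3 A uniform bound for the criterion

Put
$$\tau(v)=\frac{\sigma^2}{\sqrt{nv}},\qquad\beta_I=w_I^2q(T_I),\qquad S=\frac{\sum_I\beta_Ie_I^2}{\sum_I\beta_I}.$$
The variable $S$ is not observed, but it does not depend on $A$. In the next result the tolerance grows with the distance from a reference ellipsoid. This is what avoids logarithmic factors.

**Proposition 2.** *There is a constant $C_0$ with the following property. Fix $v_0\in[1/\nu,1]$ and $C_0\le x\le\nu$. With probability at least $1-\mathfrak p(x)$, for all $v\in\mathcal V$ and $A\in\mathcal N_v$,*
$$\Lambda^{-1}r(A)^2-\Lambda\tau(v)\le\widehat\theta(A)-S\le\Lambda\{r(A)^2+\tau(v)\},\tag{14}$$
*where $\Lambda=x\{y\,z(A)\}^{1/4}$ and $y=\max(v/v_0,v_0/v)$.*

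*Proof.* Fix $v$ and $A$. Write $r=r(A)$, $z=z(A)$, $\tau=\tau(v)$, and $f_I=f_j(T_I)$ for $I=(j,i)$. Let $k_{II'}=K_A(T_I-T_{I'})/n$ and $D_I=\sum_{I'\sim I}k_{II'}$. Expanding the square gives
$$\widehat\theta(A)-S=\frac{\Gamma(A)+\Xi}{W(A)},\qquad\Gamma(A)=\sum_{I\sim I'}k_{II'}(f_I-f_{I'})^2,\qquad W(A)=2\sum_Iw_I^2D_I,$$
where $\Xi=4\Xi_1-2\Xi_2+2\Xi_3$ and
$$\Xi_1=\sum_Iw_Ie_I\sum_{I'\sim I}k_{II'}(f_I-f_{I'}),\quad\Xi_2=\sum_{I\sim I'}k_{II'}w_Iw_{I'}e_Ie_{I'},\quad\Xi_3=\sum_Iw_I^2D_I(e_I^2-S).$$

*Step 1: $\Xi\prec\tau+r\sqrt\tau$.* Each design point is used $N/G$ times. For $J\in\{K_A,J_A\}$, (11) therefore gives
$$\Big[\sum_I\Big(\frac1n\sum_{I'\sim I}J(T_I-T_{I'})-\frac{J*q(T_I)}{Nm}\Big)^2\Big]^{1/2}\prec(nv)^{-1/2}.\tag{15}$$
Note also that $\sigma^2/(Nm)\le\tau$ and $\sigma^2/(nv)\le\tau$.

For $\Xi_1$, apply (7) to the errors, then Minkowski's inequality and Lemma 3(c) to the fields, and finally (15) with $J=J_A$. This gives
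$$\Xi_1\prec\sigma r\{(Nm)^{-1/2}+(nv)^{-1/2}\}\le2r\sqrt\tau.$$

Given the design, (8) bounds the $L^p$ norm of $\Xi_2$ by $Cp^C\sigma^2(\sum k_{II'}^2)^{1/2}$. We have $k_{II'}\le C/(nv)$, and $\sum k_{II'}\prec1$ by (10). Hence $\Xi_2\prec\tau$.

For $\Xi_3$, let $\bar D$ be the $\beta$-weighted mean of the numbers $D_I/q(T_I)$. By the definition of $S$,
$$\Xi_3=\sum_I\beta_I\{D_I/q(T_I)-\bar D\}(e_I^2-\sigma^2).$$
We have $\beta_I\le L$, and a weighted mean minimises the weighted sum of squares. So, given the design, (7) bounds the $L^p$ norm of $\Xi_3$ by
$$Cp^C\sigma^2\Big[\sum_Iw_I^2\Big(D_I-\frac{q(T_I)}{Nm}\Big)^2\Big]^{1/2}.$$
By (15) with $J=K_A$, Lemma 3(d) and $\|A\|\le\sqrt d\,r$, we get $\Xi_3\prec\tau+\sigma^2r(Nm)^{-1/2}\le\tau+r\sqrt\tau$.

*Step 2: fluctuations of $\Gamma$ and $W$.* Define $\Gamma(B)$ and $W(B)$ in the same way for any $B$ with $v(B)\ge1/\nu$. Let $\bar\Gamma(B)$ be the conditional mean of $\Gamma(B)$ given the fields. Apply (10) with $J=J_B$ to the kernels
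$$\frac{K_B(t-s)}{r(B)^2}\,\frac GN\sum_{j:\,g(j)=g}\{f_j(t)-f_j(s)\}^2\qquad\text{and}\qquad K_B(t-s)\{w(s)^2+w(t)^2\}.$$
This gives
$$\Gamma(B)-\bar\Gamma(B)\prec r(B)^2\{\nu v(B)\}^{-1/4},\qquad W(B)-\mathbb EW(B)\prec\{\nu v(B)\}^{-1/4}.\tag{16}$$
Moreover $\bar\Gamma(B)\prec r(B)^2$, $\bar\Gamma(B)\ge L^{-2}\int K_BV$, and $c\le\mathbb EW(B)\le C$. In particular, $\Gamma(A)\prec r^2$ and $W(A)\prec1$.

*Step 3: lower bounds by dilation.* Let $r_0=v_0^{1/Q}$ and $\mathcal R=\{v'/L:v'\in\mathcal V\}$. Define the event
$$E=\Big\{\zeta(r')\ge\big(x\max(r'/r_0,\,r_0/r')\big)^{-1/260}\ \text{ for all }r'\in\mathcal R\Big\},$$
which does not depend on $(v,A)$. For $C_0$ large, Lemma 5(b) gives $\mathbb P(E^c)\le C(\log\nu)e^{-cN}$. Under (H4), Lemma 5(c) and a geometric sum give $\mathbb P(E^c)\le(Cx^{-c})^N$.

Put $\gamma=\Lambda^{1/52}$, $\lambda=\gamma^8$ and $B=\lambda A$. Since $x,y,z\le\nu$, we have $\lambda\le\nu$. Also $v(B)\ge\min(1,\lambda v)$, so $\nu v(B)\ge\gamma^8$.

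Let $r'$ be the largest element of $\mathcal R$ not exceeding $r(B)$. It exists because $r(B)\ge r\ge1/\nu$, and it satisfies $r'\ge r(B)/L$. From $r\le r(B)\le\lambda r$ and $1/y\le r/r_0\le yz$, we obtain
$$x\max(r'/r_0,\,r_0/r')\le xL\lambda yz\le\Lambda^5.$$
On $E$ we thus have $\zeta(r')\ge1/\gamma$, and Lemma 5(a) gives $\bar\Gamma(B)\ge c\,r(B)^2/\gamma$.

Except with probability $C\exp(-\gamma^c)$, the two deviations in (16) are at most $\gamma^{-3/2}r(B)^2$ and $\gamma^{-3/2}$ in absolute value. On $E$, and for $C_0$ large, this yields $\Gamma(B)\ge cr^2/\gamma$ and $W(B)\ge c$. Both statistics are sums of nonnegative terms, so Lemma 3(b) transfers these bounds to $A$ at the cost of a factor $\lambda^{-3}=\gamma^{-24}$.

*Step 4: conclusion.* On $E$, outside an event of probability at most $C\exp(-\gamma^c)$, we have shown that
$$c\gamma^{-25}r^2\le\Gamma(A)\le\gamma r^2,\qquad c\gamma^{-24}\le W(A)\le\gamma,\qquad|\Xi|\le\gamma(\tau+r\sqrt\tau).$$
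Since $\gamma r\sqrt\tau\le\frac c2\gamma^{-25}r^2+C\gamma^{27}\tau$, it follows that
$$\tfrac c2\gamma^{-26}r^2-C\gamma^{51}\tau\le\widehat\theta(A)-S\le C\gamma^{25}(r^2+\tau).$$
This implies (14) for $C_0$ large.

By Lemma 2, at most $CR^C$ pairs $(v,A)$ have $yz\le R$. The exceptional probabilities therefore sum to at most
$$\sum_{l\ge0}C2^{Cl}\exp\{-(x2^{l/4})^c\}\le C\exp(-x^{c'})$$
for a constant $c'>0$. Adding $\mathbb P(E^c)$ completes the proof. ∎

### 4.4 Proofs of Theorem 1 and Corollary 1

Let $v_*=\varepsilon^Q\in[1/\nu,1]$. Then $\tau(v_*)\le v_*^b$, with equality if $v_*>1/\nu$. Note also that $2/(dL)\le b\le1$.

First take $C_0\le x\le\nu^{c_0}$, where $C_0$ is a large constant and $c_0$ a small one. In particular, $\nu$ is large. By Hoeffding's inequality, $\sum_I\beta_I\ge cNm$ except with probability $e^{-cGm}$. Since $Nm\ge Gm\ge\sqrt\nu$, inequality (7) then gives
$$\sigma^2/2\le S\le2\sigma^2\tag{17}$$
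except with probability $C\exp(-\nu^c)$. We work on the event where (17) holds and where (14) holds for each $v_0\in\{v_1,v_1^2,v_*\}$. Its probability is at least $1-\mathfrak p(x)$.

*Step 1: the minimiser at a given volume.* Take any of these three values of $v_0$. Put $x_v=xy^{1/4}$, $R_v=1+\tau(v)/v^b$ and $\widehat z=z(\widehat A(v))$. Apply the upper bound in (14) to a net point with $z\le2$, and the lower bound to $\widehat A(v)$. This gives
$$x_v^{-1}\widehat z^{\,7/4}v^b-x_v\widehat z^{\,1/4}\tau(v)\le M(v)-S\le Cx_vR_vv^b.$$
Since $\widehat z\ge1$, we deduce that
$$\widehat z\le Cx_v^2R_v,\qquad\frac{v^b}{x_v}-Cx_v^2R_v\tau(v)\le M(v)-S\le Cx_vR_vv^b.\tag{18}$$

*Step 2: the pilot exponent.* Since $v_1^2\ge\nu^{-1/3}$, we have $\tau(v_1)\le\tau(v_1^2)\le v_1^2\le v_1^{2b}$. Use (18) with $v=v_0=v_1$ and with $v=v_0=v_1^2$. Then
$$v_1^b/x-Cx^2v_1^{2b}\le M(v_1)-M(v_1^2)\le Cxv_1^b+Cx^2v_1^{2b}.$$
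We have $v_1\le2\nu^{-1/6}$ and $x\le\nu^{c_0}$. For $c_0$ small and $C_0$ large, the difference therefore lies between $x^{-2}v_1^b$ and $x^2v_1^b$. Every $v\in\mathcal V$ satisfies $v\ge v_1^{12}$, so
$$x^{-24}\le v^{\widehat b-b}\le x^{24},\qquad v\in\mathcal V.\tag{19}$$
From now on, $v_0=v_*$.

*Step 3: $\widehat v$ is not too large.* Suppose that $v=yv_*\ge v_*$ satisfies (3). Then $R_v\le2$, and (17)–(19) give
$$x^{-24}v^b\sqrt{nv}\le2\sigma^2+Cxy^{1/4}v^b.$$
On the other hand, $v_*^b\sqrt{nv_*}\ge\sigma^2$ and $nv_*\ge1$, so $v^b\sqrt{nv}\ge\sqrt y\max(\sigma^2,v^b)$. Hence $y\le Cx^{100}$. Since $\min\mathcal V\le2v_*$, we have $\widehat v\le Cx^{100}v_*$ in all cases.

*Step 4: $\widehat v$ is not too small.* If $\nu v_*\le x^{256}$, then $\widehat v\ge1/\nu\ge x^{-256}v_*$.

Otherwise $\tau(v_*)=v_*^b$, and there is $v\in\mathcal V$ with $y=v_*/v\in[x^{50},2x^{50})$. For this $v$, we have $R_v\le2y^{3/2}$ and $\tau(v)\le\sigma^2y^{1/2}x^{-128}$. By (17) and (18),
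$$M(v)\ge\sigma^2/2-Cx^2y^{5/2}x^{-128}\sigma^2\ge\sigma^2/4.$$
By (19), $v^{\widehat b}\sqrt{nv}\le x^{24}y^{-1/2}\sigma^2\le\sigma^2/4$. So $v$ satisfies (3), and again $\widehat v\ge x^{-256}v_*$.

*Step 5: conclusion.* At $v=\widehat v$ we now have $y\le x^{256}$ and $R_v\le2y^{3/2}$. By (18) and Lemma 2,
$$\delta(\widehat A,A_\varepsilon)\le\delta(\widehat A,A_{\widehat v^{1/Q}})\,\delta(A_{\widehat v^{1/Q}},A_\varepsilon)\le C\widehat z^{\,C}y\le x^{C_1}$$
for a constant $C_1$, which we take larger than $1/c_0$. Renaming $x^{C_1}$ as $x$ proves (4), and its variant under (H4), for $C_0^{C_1}\le x\le\nu$. Smaller $x$ are covered by enlarging $C$. For $x>\nu$ the event in (4) is empty, because both matrices have their spectrum in $[1/\nu,1]$.

Now suppose that $\delta(\widehat A,A_\varepsilon)\le x$. Then $x^{-2}A_\varepsilon^2\preceq\widehat A^2\preceq x^2A_\varepsilon^2$, so $x^{-1}\le\widehat s_i/\varepsilon^{a_i}\le x$. The two quantities
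$$\langle A_\varepsilon^{-1}\widehat A\widehat u_i,u_k\rangle=\widehat s_i\varepsilon^{-a_k}\langle\widehat u_i,u_k\rangle,\qquad\langle\widehat A^{-1}A_\varepsilon u_k,\widehat u_i\rangle=\varepsilon^{a_k}\widehat s_i^{-1}\langle\widehat u_i,u_k\rangle$$
are at most $x$ in absolute value. This gives (5) and proves Theorem 1. ∎

*Proof of Corollary 1.* The two projections have equal rank, so (5) yields
$$\|\widehat P_k-P_k\|=\|(\mathrm{Id}-P_k)\widehat P_k\|\le d\,x^2\varepsilon^{a_k-a_{k+1}}.$$
For $d=2$ the left side equals $|\sin(\widehat\alpha-\alpha)|$, which gives (6). Steps 2–5 also give $\frac12\widehat b\log\widehat v=\log\varepsilon+O_{\mathbb P}(1)$ and $\log\widehat s_i=a_i\log\varepsilon+O_{\mathbb P}(1)$. The claim on $\widehat H_i$ follows from $\varepsilon\le\nu^{-1/(Q+4)}$. ∎

### 4.5 Proofs of Theorem 2 and Proposition 1

Here the constants depend on $d$ and the exponents. We construct two fields that differ only by a rotation of their fine scales.

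Let $\Phi$ be the self-convolution of a smooth nonnegative radial function supported in the ball of radius $1/2$, normalised so that $\Phi(0)=1$. Then $\Phi$ is positive definite and supported in the unit ball, $0\le\Phi\le1$, and $1-\Phi(\xi)\asymp\min(1,|\xi|^2)$.

For $r_0\in(0,1]$, let $O$ be the rotation of the plane $(u_k,u_{k+1})$ by the angle $\varphi=r_0^{a_k-a_{k+1}}$. Consider centred stationary Gaussian fields with covariances
$$\Sigma_0(h)=\int_0^1r\,\Phi(A_r^{-1}h)\,dr,$$
$$\Sigma_1(h)=\int_0^{r_0}r\,\Phi(A_r^{-1}O^{-1}h)\,dr+\int_{r_0}^1r\,\Phi(A_r^{-1}h)\,dr.$$

*Both fields belong to the class.* Since $a_i>1$, for $|h|\le\sqrt d$ we have
$$\Sigma_0(0)-\Sigma_0(h)\asymp\sum_i\int_0^1r\min\{1,\langle h,u_i\rangle^2r^{-2a_i}\}\,dr\asymp\rho(h)^2.$$
For $r_0\le r\le1$, the two off-diagonal entries of $A_r^{-1}O^{\pm1}A_r$ in the basis $(u_i)$ that can be nonzero are at most $\varphi r^{-(a_k-a_{k+1})}\le1$ in absolute value. Hence
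$$\|A_r^{-1}O^{\pm1}A_r\|\le2.\tag{20}$$
So $|A_r^{-1}h|\asymp|A_r^{-1}O^{-1}h|$ on this range of $r$. It follows that $\Sigma_1(0)-\Sigma_1(h)\asymp\rho(O^{-1}h)^2$, uniformly in $r_0$.

The continuous versions of the two fields therefore satisfy (H1), (H2) and (H4) for a fixed $L$, with bases $(u_i)$ and $(Ou_i)$. Their projections $P_k$ are at distance $\sin\varphi\ge\varphi/2$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the data. By Le Cam's two-point argument, every estimator errs by at least $\varphi/4$ with probability at least $(1-\mathrm{TV})/2$ under one of the models.

The difference $D=\Sigma_1-\Sigma_0$ satisfies $D(0)=0$ and $|D|\le r_0^2$. By (20), it vanishes outside $\mathcal E=\{h:|A_{r_0}^{-1}h|\le2\}$, a set of volume $Cr_0^Q$.

*Proof of Theorem 2.* Take $r_0=c_0\varepsilon$ with $c_0\in(0,1)$.

Suppose first that $\varepsilon=\nu^{-1/Q}$. The conditional laws given the design coincide unless some lag $T_{g,i}-T_{g,i'}$, $i\ne i'$, falls in $\mathcal E$. Hence $\mathrm{TV}\le C\nu r_0^Q=Cc_0^Q$.

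Otherwise $\sigma>0$ and $\varepsilon^{Q+4}=\sigma^4/n$. Given the design, the observations of one field are Gaussian, with covariance matrices $\mathbf S_0,\mathbf S_1\succeq\sigma^2\mathrm{Id}$ under the two models. The sum of the two Kullback–Leibler divergences between these laws is
$$\tfrac12\big\|\mathbf S_0^{-1/2}(\mathbf S_1-\mathbf S_0)\mathbf S_1^{-1/2}\big\|_F^2\le\frac{\|\mathbf S_1-\mathbf S_0\|_F^2}{2\sigma^4}.$$
Sum over the fields and average over the design. Since $D(0)=0$, the divergence between the laws of the data is at most $Cnr_0^{Q+4}/\sigma^4=Cc_0^{Q+4}$.

In both cases a small $c_0$ gives $\mathrm{TV}\le1/2$, by Pinsker's inequality in the second case. ∎

*Proof of Proposition 1.* Take $u_1=(1,-\sqrt2)/\sqrt3$ and $r_0=(13m)^{-1/Q}$. For $l\in\mathbb Z^2\setminus\{0\}$, the inequality $|l_1^2-2l_2^2|\ge1$ gives $|l|\,|\langle l,u_1\rangle|\ge1/3$.

If $l/\sqrt m\in\mathcal E$, then $|l|\le2\sqrt m\,r_0^{a_2}$ and $|\langle l,u_1\rangle|\le2\sqrt m\,r_0^{a_1}$. The product is at most $4/13<1/3$, a contradiction. Thus $D$ vanishes at every lag of the grid, and $\mathrm{TV}=0$. Finally, $\varphi=(13m)^{-(H_2-H_1)/(H_1+H_2)}$. ∎

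### 4.6 Proof of Lemma 1

For $h=\sum_ih_i\xi_i$, put $\rho'(h)=\max_i|h_i|^{H_i}$. The coordinate $\langle h,u_i\rangle$ depends only on $h_1,\dots,h_i$, and the inverse change of coordinates is triangular in the same way. Since the exponents increase, $\rho'\asymp\rho$ on bounded sets. Moving along one $\xi_i$ at a time gives the increment bound in (H1) for small lags. Subdividing the segment extends it to all lags.

For (H2), fix a large constant $R$ and let $h\ne0$ be small. For $i\ne l$ with $h_ih_l\ne0$, consider the values of $\log k$ for which $|kh_i|^{H_i}/|kh_l|^{H_l}\in[1/R,R]$. They form an interval of length $2\log R/|H_i-H_l|$. Choose an integer $k_1$ whose logarithm exceeds all these lengths. Each interval then excludes at most one power of $k_1$, so some $k\in\{1,k_1,\dots,k_1^{d^2}\}$ avoids all of them.

For this $k$, one of the numbers $|kh_i|^{H_i}$ exceeds all the others by the factor $R$. For $R$ large, the triangle inequality gives
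$$c\rho'(h)\le c\rho'(kh)\le\|X(t+kh)-X(t)\|_2\le\sum_{l=0}^{k-1}\|X(t+(l+1)h)-X(t+lh)\|_2 .$$
Square, apply the Cauchy–Schwarz inequality, and integrate over $t\in[7/16,9/16]^d$. Since $k$ is bounded, all the points $t+lh$ lie in $\mathcal T_0$ for small $h$. This proves (H2). ∎
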